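# Narrowband versus Wideband Radios for Stable Allocation in Heterogeneous Ad-Hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of shared spectrum often have to divide the channels among themselves without a controller. Darak and Hanawal gave a protocol that reaches a stable orthogonal configuration (SOC) with narrowband radios, and in their simulations it outperforms an earlier wideband protocol. We ask whether sensing width has any inherent effect on the time needed to reach a SOC. Consider $N$ users who know their own channel qualities, $K\ge N$ channels, and radios that sense $B$ channels per slot. We prove that the optimal number of slots is $\lceil N/B\rceil$, up to factors polylogarithmic in $K$. A fully loaded narrowband network therefore needs nearly linear time, whereas a wideband network needs only polylogarithmic time. Our allocation is exactly Pareto optimal, and its throughput per user is within any fixed $\varepsilon$ of the optimum. The method also gives a polylogarithmic-round algorithm for Pareto optimal house allocation in the broadcast congested clique. The best earlier congested clique bound we know of is $O(\sqrt K)$ rounds.

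## I. Introduction

Dense wireless networks can relieve their base stations by letting users of unlicensed spectrum choose their own channels. Channel quality depends on location, so each user has a private ranking of the channels. The users can exchange information only by transmitting and sensing. A natural goal is a stable orthogonal configuration (SOC): users occupy distinct channels, nobody prefers a vacant channel, and no two users both gain by swapping.

Avner and Mannor [2] reach this goal with radios that sense all $K$ channels at once. Darak and Hanawal [1] reach it with cheaper radios that sense one channel at a time. They state a convergence time of $O(1/\Delta_{\min}^2+K^3\log(1/\delta))$, where $\Delta_{\min}$ is the smallest reward gap and $\delta$ is the failure probability. The first term accounts for learning and the second for coordination. Their narrowband protocol also converges faster in simulations, which might suggest that wideband sensing adds little.

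That comparison is between two particular protocols. We compare the radios themselves: *how fast can the best protocol reach a SOC, as a function of the number $B$ of channels sensed per slot?* We isolate coordination by assuming that each user knows her own channel qualities. This is the cost of reallocating channels among users who have already learned them.

The main difficulty is to make use of a wide band. The usual route to stability lets users pick one after another, and each pick affects all later ones. Fast parallel auctions give approximate optimality, which does not exclude a profitable swap. We obtain the following results.

- **An upper bound for every width.** With probability $1-\delta$, the Annealed Prices (AP) algorithm reaches a Pareto optimal SOC in $O(\lceil N/B\rceil\varepsilon^{-4}\log^{10}(K/\varepsilon\delta))$ slots. Its total throughput is within $\varepsilon N$ of the maximum.
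- **A lower bound for every width.** Every protocol needs $\Omega(N/(B\log(2K/B)))$ slots, even if only stability is required.
- **A sharper narrowband bound.** For $B=1$, a simple protocol takes $O(N+\log(1/\delta))$ slots. For constant $\delta$, this is optimal up to a factor $O(\log K)$.
- **House allocation.** A Pareto optimal matching can be found in polylogarithmically many rounds of the broadcast congested clique.

Section II reviews earlier work and Section III fixes the model. Section IV treats the AP algorithm, and Section V gives the narrowband protocol and the lower bound. Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

The protocols of [1] and [2] let one initiator negotiate at a time, and they complete at most one swap in $2K$ slots. Their running times therefore say little about the limits of either radio.

With known rankings, channel assignment is the house allocation problem, whose Pareto optimal solutions are the outcomes of serial dictatorships [14]. The closest work on its distributed complexity is by Zheng and Garg [3]. Using [4], they obtain a Pareto optimal matching in $O(\sqrt K)$ rounds of the congested clique. One can also minimize the sum of ranks by min-cost flow, which takes $\tilde O(\sqrt K)$ rounds of the broadcast congested clique [5]. Dobzinski, Nisan and Oren [6] obtain logarithmically many rounds, but for approximate matching. Two-sided stable marriage is a different problem. It needs quadratic communication [7], although almost stable matchings can be found quickly [8].

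**Table I. Coordination time of distributed algorithms**

| Algorithm | Radio or model | Guarantee | Time |
|---|---|---|---|
| CSM-MAB [2] | Wideband | Stable | At most one swap per $2K$ slots |
| dSOC_SN [1] | Narrowband | Stable | Stated as $O(K^3\log(1/\delta))$ |
| Zheng and Garg [3] | Congested clique | Pareto optimal | $O(\sqrt K)$ rounds |
| Theorem 1 (fixed $\varepsilon,\delta$) | Width $B$ | Pareto optimal, near-optimal throughput | $O(\lceil N/B\rceil\log^{10}K)$ |
| Theorem 2 | Narrowband | Pareto optimal | $O(N+\log(1/\delta))$ |
| Any protocol (Theorem 3) | Width $B$ | Stable | $\Omega(N/(B\log(2K/B)))$ |

Several of our tools are borrowed.

- Prices refined scale by scale come from auction algorithms [9]. Softmax demand with a temperature appears in [10].
- Fixed-size price updates and their analysis by level sets come from proportional allocation [11], [12].
- The use of spare capacity to shorten augmenting paths is standard in load balancing [13].
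- The lower bound adapts the hidden-item construction of [6], with symmetrization in the style of [16].

The new step is to make the users' choices accurate to less than one rank while allowing the channel loads to be approximate. Such prices can be found in polylogarithmically many updates. They let us fix the final channels of at least half of the users with no loss of exact stability.

### A. Radio Models

A radio of *width $B$*, where $1\le B\le K$, does one of two things in a slot. It transmits on one channel and learns whether a collision occurred, or it senses at most $B$ channels and learns which are busy. Width $1$ is the radio of [1]. Width $K$ is the radio of [2] without its ability to transmit and sense simultaneously. Our algorithms sense only contiguous channels. Our lower bound allows both arbitrary sensing sets and simultaneous transmission.

## III. Network Model

There are $N$ users and $K\ge\max(N,2)$ channels. Time is slotted and all users start together. They know $K$ and $B$ and have private random bits, but they have no identifiers and do not know $N$. User $n$ knows only her own expected rewards $\mu_{n,1},\dots,\mu_{n,K}\in[0,1]$, which are distinct. Her rank of channel $k$ is
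$$\gamma_{n,k}=|\{j:\mu_{n,j}>\mu_{n,k}\}|.$$

An allocation $\pi:[N]\to[K]$ is *orthogonal* if it is injective. Its throughput is $\sum_n\mu_{n,\pi(n)}$, and $R_{\max}$ is the largest throughput of an orthogonal allocation.

An orthogonal allocation is a *SOC* if no user prefers a vacant channel to her own and no two users each prefer the other's channel. This is the notion enforced by the switching rule of [1]. That paper also phrases stability as local minimality of the sum of ranks, which is a stronger condition. Our lower bound covers both notions, and our upper bounds concern the first.

An orthogonal allocation is *Pareto optimal* if no other orthogonal allocation is at least as good for every user. It is *ordered* if its occupied channels can be listed so that, whenever user $n$ prefers $k$ to $\pi(n)$, channel $k$ is occupied and is listed before $\pi(n)$. The following is the standard serial dictatorship criterion.

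**Lemma 1.** *An ordered allocation is Pareto optimal, and hence a SOC.*

A protocol *takes $T$ slots* if each user names her channel after $T$ slots. Local computation is not counted. Let $T^*(N,K,B)$ be the least $T$ for which some protocol produces a SOC with probability at least $2/3$ for every reward matrix.

## IV. Wideband Network: Algorithm and Analysis

### A. AP Algorithm

The users first acquire indices and then run at most $h$ *allocation phases*. In each phase they compute common prices for the free channels, after which at least half of the remaining users lock permanently.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and set
$$h=\left\lceil\log_2\frac{K}{\varepsilon\delta}\right\rceil,\qquad \lambda=20h,\qquad S=8h,\qquad \alpha=\frac{\varepsilon}{24S},$$
$$r=\left\lceil\frac{12\lambda h}{\alpha^2}\right\rceil,\qquad m=\left\lceil\frac{12\lambda}{\alpha^2}\right\rceil,\qquad \Lambda=\frac{2K}{\varepsilon}.$$
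For $0\le s\le S$, define a temperature and two load limits:
$$\tau_s=\frac{2^{S-s}}{2\lambda},\qquad L_s=e^{\varepsilon/4-5\alpha s},\qquad U_s=e^{\varepsilon/4+5\alpha s}.$$
Since $\varepsilon/4=6\alpha S$, we have
$$e^{\alpha}\le L_s\le U_s\le e^{\varepsilon/2-\alpha}.\tag{1}$$

User $n$ assigns channel $k$ the private cost
$$c_{n,k}=\gamma_{n,k}+\Lambda(1-\mu_{n,k})\in[0,2\Lambda].$$
The rank term separates her costs however small the reward gaps are:
$$\mu_{n,j}>\mu_{n,k}\quad\Longrightarrow\quad c_{n,j}\le c_{n,k}-1.\tag{2}$$

### B. Prices and Loads

In a given phase, let $A$ be the set of unlocked users and $C$ the set of free channels, so $|A|\le|C|$. For prices $p\in[0,\infty)^C$ and a temperature $\tau$, define the *demand* of user $n$ and the *load* of channel $k$ by
$$x_{n,k}(p,\tau)=\frac{e^{-(c_{n,k}+p_k)/\tau}}{\sum_{j\in C}e^{-(c_{n,j}+p_j)/\tau}},\qquad \ell_k(p,\tau)=\sum_{n\in A}x_{n,k}(p,\tau).$$

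Channel $k$ is *near-best* for user $n$ if
$$c_{n,k}+p_k\le\min_{j\in C}(c_{n,j}+p_j)+\lambda\tau.\tag{3}$$
Every other channel has $x_{n,k}\le e^{-\lambda}$. A draw from her demand is therefore near-best except with probability at most $Ke^{-\lambda}$.

Channel $k$ is *priced* if $p_k>0$. The prices are *$s$-balanced* if, at temperature $\tau_s$, every channel has load at most $U_s$ and every priced channel has load at least $L_s$.

The algorithm halves the temperature $S$ times and restores balance after each halving. Each time it accepts a slightly wider range of loads. This slack keeps the required price changes within a polylogarithmic multiple of the current temperature.

### C. Signaling for Load Estimation

In a *poll*, each user in $A$ draws $m$ independent channels from her demand and broadcasts them, using Lemma 2 below. Locked users continue to listen and relay. Let $\hat x_{n,k}$ be the fraction of user $n$'s draws equal to $k$, and let $\hat\ell_k=\sum_{n\in A}\hat x_{n,k}$.

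A poll is *accurate* if, for every $k\in C$ and every $y\ge1$,
$$\ell_k\ge ye^{\alpha}\Rightarrow\hat\ell_k>y,\qquad \ell_k\le ye^{-\alpha}\Rightarrow\hat\ell_k<y.\tag{4}$$

### D. Pseudo Code

All price and locking decisions depend only on broadcast data. The users therefore agree on $A$, $C$ and $p$ throughout.

**Algorithm 1: AP**

1. Acquire indices and learn $N$ (Lemma 2). Set $A=[N]$ and $C=[K]$.
2. Repeat $h$ times, stopping early if $A$ is empty:
   - Set $p=0$ and run Stage$(s)$ for $s=1,\dots,S$.
   - Take a *final poll* at $(p,\tau_S)$. Form the bipartite graph of pairs $(n,k)$ with $\hat x_{n,k}>0$.
   - Among its maximum matchings, choose one that covers the most priced channels, breaking ties lexicographically.
   - Lock the matched users on their channels. Remove these users from $A$ and these channels from $C$.

**Subroutine 1: Stage$(s)$**

1. *Rising part.* Repeat $r$ times: poll at $(p,\tau_s)$, and add $\alpha\tau_s$ to every $p_k$ with $\hat\ell_k>U_{s-1}e^{3\alpha}$.
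2. *Falling part.* Repeat $r$ times: poll at $(p,\tau_s)$, and subtract $\alpha\tau_s$ from every positive $p_k$ with $\hat\ell_k<L_{s-1}e^{-3\alpha}$.

During Stage$(s)$ all prices are integer multiples of $\alpha\tau_s$, so they never become negative.

### E. Analysis

**Theorem 1.** *For every reward matrix and every width $B$, with probability at least $1-\delta$, AP ends within*
$$O\!\left(\left\lceil\frac NB\right\rceil\varepsilon^{-4}\log^{10}\frac{K}{\varepsilon\delta}\right)$$
*slots in an ordered allocation of throughput at least $R_{\max}-\varepsilon N$. In particular, this allocation is a Pareto optimal SOC.*

The proof rests on four lemmas. The first two deal with communication.

**Lemma 2.** *In $O(h^2)$ slots, and with probability at least $1-\delta/2$, the users learn $N$ and acquire distinct indices $1,\dots,N$. Afterwards, all users can broadcast one bit each to all others in $6\lceil N/B\rceil$ slots.*

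**Lemma 3.** *Suppose indexing succeeds. With probability at least $1-\delta/2$, every poll is accurate and every draw in every final poll is near-best.*

The next lemma says that halving the temperature cannot move much demand towards channels whose prices have risen substantially more. It is used to prove Lemma 5. For a set $D$ of channels, write $\ell(D)=\sum_{k\in D}\ell_k$.

**Lemma 4.** *Let $p^\circ$ and $p$ be any price vectors and let $\tau>0$. Put $d=p-p^\circ$, $W=3\lambda\tau$, $\ell^\circ=\ell(p^\circ,2\tau)$ and $\ell=\ell(p,\tau)$. For every real $t$,*
$$\ell(\{k:d_k\ge t+W\})\le\ell^\circ(\{k:d_k\ge t\})+\alpha/4,\tag{5}$$
$$\ell^\circ(\{k:d_k\le -t-W\})\le\ell(\{k:d_k\le -t\})+\alpha/4.\tag{6}$$

**Lemma 5.** *If Stage$(s)$ starts with $(s-1)$-balanced prices and its polls are accurate, then it ends with $s$-balanced prices.*

*Proof of Theorem 1.* Assume the events of Lemmas 2 and 3, which hold together with probability at least $1-\delta$.

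**Balance.** Consider one phase. Since $h\ge2$,
$$\tau_0=\frac{2^{8h}}{40h}\ge16\cdot2^{2h}\ge\frac{8\Lambda}{\varepsilon}.$$
At $p=0$ this gives $x_{n,k}\le e^{2\Lambda/\tau_0}/|C|\le U_0/|C|$. As $|A|\le|C|$ and no channel is priced, the initial prices are $0$-balanced. By Lemma 5, the final prices are $S$-balanced. By (1) and (4), the final poll has $\hat\ell_k>1$ for every priced channel and $\hat\ell_k<e^{\varepsilon/2}$ for every channel.

**The matching.** Each user contributes total weight $1$ to $\hat x$. A set $D$ of priced channels therefore has at least $\hat\ell(D)\ge|D|$ neighbors in the sampled graph. By Hall's theorem, some matching covers all priced channels. Augmenting it to a maximum matching keeps them covered. Hence the chosen matching covers every priced channel.

Moreover, $e^{-\varepsilon/2}\hat x$ is a fractional matching in this bipartite graph. A maximum matching thus has size at least
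$$e^{-\varepsilon/2}|A|\ge(1-\varepsilon/2)|A|\ge|A|/2.\tag{7}$$
Since $N<2^h$, all users are locked after $h$ phases.

**Stability.** List the occupied channels by phase, and within a phase by decreasing final price. Suppose user $n$ locks on $k$ and prefers $j$. If $j\notin C$ in her phase, then $j$ was taken in an earlier phase. Otherwise (2), (3) and $\lambda\tau_S=1/2$ give
$$c_{n,k}+p_k\le c_{n,j}+p_j+\tfrac12\le c_{n,k}+p_j-\tfrac12.$$
Thus $p_j>p_k\ge0$. Channel $j$ is priced, so it is taken in the same phase, and it is listed before $k$. The allocation is ordered.

**Throughput.** Let $p$ be the final prices of the first phase, and let $F$ be the set of users locked in that phase. Put
$$q_k=p_k/\Lambda,\qquad u_n=\max_k(\mu_{n,k}-q_k)\le1.$$
Since $\mu_{n,k}\le u_n+q_k$ and $q\ge0$, we have $R_{\max}\le\sum_nu_n+\sum_kq_k$.

For $n\in F$, inequality (3) and $0\le\gamma_{n,k}\le K-1$ yield
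$$\mu_{n,\pi(n)}-q_{\pi(n)}\ge u_n-K/\Lambda=u_n-\varepsilon/2.$$
The users in $F$ occupy all priced channels, and $N-|F|\le\varepsilon N/2$ by (7). Therefore
$$\sum_{n\in F}\mu_{n,\pi(n)}\ge\sum_kq_k+\sum_{n\in F}u_n-\frac{\varepsilon N}{2}\ge R_{\max}-\varepsilon N.$$
The other users contribute nonnegative rewards.

**Time.** There are at most $h(2Sr+1)=O(h^6/\varepsilon^2)$ polls. Each needs $m\lceil\log_2K\rceil=O(h^4/\varepsilon^2)$ bits per user. Lemma 2 gives the stated bound. ∎

### F. House Allocation in the Congested Clique

In the broadcast congested clique, the agents have identifiers. In each round, every agent sends one message of logarithmic length to all the others.

**Corollary 1.** *Consider $N$ agents with strict, possibly incomplete, preference lists over $H\ge1$ houses, and put $K=N+H$. With probability at least $1-1/K$, a Pareto optimal matching can be found in $O(\log^9K)$ rounds of the broadcast congested clique.*

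*Proof.* Add one dummy house per agent, standing for her being unmatched. Each agent ranks her acceptable houses first, then her own dummy, then everything else. Run the allocation phases of AP with $\mu_{n,k}=1-\gamma_{n,k}/K$, $\varepsilon=1$ and $\delta=1/K$. There are $O(\log^6K)$ polls, each taking $O(\log^3K)$ rounds.

In the resulting ordered allocation, no agent does worse than her dummy. Otherwise, among such agents take the one whose house is listed first. Her dummy is listed earlier and is held by another agent. That agent also does worse than her own dummy, a contradiction.

Deleting the dummies thus gives a valid matching. Every valid matching extends to an allocation by adding dummies, so Pareto optimality carries over. ∎

## V. Narrowband Network: Algorithm and Analysis

### A. CA Algorithm

For $B=1$, the logarithmic factors of Theorem 1 can be avoided if no throughput guarantee is needed. The Claim and Advance (CA) algorithm combines the familiar immediate acceptance (Boston) rule with contention resolution by coin flips.

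Each user keeps a pointer into her ranking, initially at the top. She is either a *seeker* or a *claimant*, and she starts as a seeker. She always acts on the channel under her pointer, which is also her output.

**Algorithm 2: CA.** Repeat the following frame of two slots.

1. Claimants transmit and seekers sense. A seeker who finds her channel idle becomes a claimant. A seeker who finds it busy advances her pointer.
2. Each claimant transmits with probability $1/2$ and senses otherwise. If she senses a transmission, she becomes a seeker and advances her pointer.

### B. Analysis

**Theorem 2.** *With probability at least $1-\delta$, after $O(N+\log(1/\delta))$ slots the pointers of CA form an ordered allocation and never move again.*

*Proof.* A claimed channel always retains a claimant, because a claimant leaves only when another one transmits. It gains no claimants after the frame in which it is first claimed. Every channel that a user has passed is therefore claimed by other users, so she advances at most $N-1$ times.

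Call a user *settled* once she is the sole claimant of her channel. She then stays there forever. In any frame, a user who is not settled after the first slot has either just advanced or has a rival claimant. In the latter case she advances with probability at least $1/4$. For $t\ge8N$, her probability of being unsettled after $t$ frames is thus at most
$$\Pr\{\mathrm{Bin}(t,1/4)\le N-1\}\le e^{-t/32}.$$
Take $t=\lceil8N+32\ln(N/\delta)\rceil$ and apply a union bound over the users.

Finally, list the channels by the frame in which they were first claimed. A user passes every channel that she prefers before the frame in which her own channel is first claimed. The allocation is therefore ordered. ∎

### C. Lower Bound for Every Sensing Width

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ with the following property. For $N_0\le N\le K$, any protocol of width $B$ that produces a SOC with probability at least $2/3$ for every reward matrix takes at least*
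$$\frac{cN}{B\log_2(2K/B)}$$
*slots. This holds even if the users have identifiers, know $N$, share random bits, and can transmit while sensing.*

We use the set disjointness theorem [17], [18]. If Alice and Bob hold subsets of $[a]$, then any public-coin protocol that decides whether the sets are disjoint, with error at most $1/3$ on every input, communicates $\Omega(a)$ bits. The bound also holds for sets $X,Y\subset[3a]$ of size exactly $a$. To see this, let Alice pad her set from $\{a+1,\dots,2a\}$ and Bob from $\{2a+1,\dots,3a\}$.

Put $a=\lfloor N/12\rfloor$. Call channels $1,\dots,3a$ *test channels* and the others *fillers*. For an $a$-subset $Z$ of $[3a]$, a user of *type $Z$* ranks $Z$ first, then the fillers, then the remaining test channels. Within each group she ranks by index, and her rewards are $\mu_{n,k}=1-\gamma_{n,k}/K$.

Given $X$ and $Y$, build a random network as follows. Choose a permutation $\sigma$ of $[3a]$ and a user $n^*$, uniformly and independently. Give $n^*$ the type $\sigma(X)$. Give each other user an independent uniform $a$-subset of $[3a]\setminus\sigma(Y)$ as her type.

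**Lemma 6.** *Run a protocol as in Theorem 3 on this network. User $n^*$ outputs a filler with probability at least $1/2$ if $X\cap Y=\emptyset$, and with probability at most $1/3$ otherwise.*

*Proof of Theorem 3.* Suppose the protocol takes $T$ slots. Alice and Bob draw $\sigma$, $n^*$ and the users' shared bits from public coins. Alice simulates $n^*$, and Bob samples and simulates all other users.

In each slot, Alice sends the transmission channel, if any, and the sensing set of $n^*$. Bob can then compute the feedback of every user, and he returns at most $B+1$ bits. Since
$$K+1\le\sum_{b=0}^{B}\binom Kb\le(eK/B)^B,$$
one slot costs $O(B\log(2K/B))$ bits.

At the end, Alice knows whether $n^*$ chose a filler. By Lemma 6, a constant number of independent repetitions decides disjointness with error at most $1/3$. Hence $TB\log(2K/B)=\Omega(a)=\Omega(N)$. ∎

Take $\varepsilon=1$ and $\delta=1/3$ in Theorem 1. Together with Theorem 3 and the fact that $T^*$ is an integer, this answers the question of Section I.

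**Corollary 2.** *For $N_0\le N\le K$ and $1\le B\le K$,*
$$\Omega\!\left(\frac{\lceil N/B\rceil}{\log K}\right)\le T^*(N,K,B)\le O\!\left(\lceil N/B\rceil\log^{10}K\right).$$
*In particular, $T^*(K,K,1)=\Omega(K/\log K)$, whereas $T^*(K,K,K)=O(\log^{10}K)$.*

### D. Unknown Channel Statistics

Suppose the means must first be learned from independent rewards in $[0,1]$, and a lower bound $\Delta$ on each user's gaps is known. After indexing, user $n$ can sample channel $1+((n+t)\bmod K)$ in slot $t$ without collisions. By Hoeffding's inequality, $O(K\Delta^{-2}\log(K/\delta))$ slots give all users correct rankings with probability at least $1-\delta$. Either algorithm, run on the estimates, then yields a Pareto optimal SOC.

This sampling period dominates the running time of CA. The separation in Corollary 2 therefore matters when users already know their rankings and the allocation has to be recomputed.

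## VI. Conclusions

The time needed to coordinate on a stable allocation is $\lceil N/B\rceil$, up to polylogarithmic factors. Narrowband radios face a nearly linear barrier that no protocol avoids. Wideband radios can reach exact Pareto optimality and near-optimal throughput in polylogarithmic time.

These results are asymptotic. The constants and the exponent in Theorem 1 are large, we report no simulations, and CA is the more plausible choice at practical sizes. Both algorithms assume a common starting slot and compute an allocation afresh. Unlike the swap rules of [1] and [2], they do not guarantee a user a channel as good as one she held before. It remains open whether that guarantee can be added in polylogarithmic time, and whether the factor $\log K$ between Theorems 2 and 3 can be removed.

## Appendix

The parameter choices and $h\ge2$ give the following bounds:
$$K\le2^h,\qquad \frac1\alpha\le2^{6h},\qquad e^{-\lambda}\le2^{-28h},\qquad hm\le2^{17h},\qquad h(2Sr+1)\le2^{21h}.\tag{8}$$

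### Proof of Lemma 1

Suppose $\pi'\ne\pi$ is orthogonal and at least as good as $\pi$ for everyone. Among the users who move, take the user $n$ whose channel $\pi(n)$ is listed first. She strictly prefers $\pi'(n)$, so that channel is occupied under $\pi$ and is listed earlier. Its occupant must also move, contradicting the choice of $n$.

A profitable swap, or a profitable move to a vacant channel, would give such a $\pi'$. Hence $\pi$ is a SOC. ∎

### Proof of Lemma 2

We combine the random hopping of [1] with a standard counting step. See [15] for initialization protocols in radio networks.

**Labels.** Let $Q$ be the power of two in $[2K,4K)$. Group four slots into one virtual slot, and identify $Q$ virtual channels with distinct (slot, channel) pairs in the group.

In each of $h+1$ virtual slots, every labeled user transmits on her label. Every unlabeled user transmits on a uniform virtual channel and adopts it as her label if there is no collision. Each attempt fails with probability at most $(N-1)/Q<1/2$. All users therefore obtain distinct labels, except with probability at most $N2^{-h-1}\le\delta/2$.

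**Indices.** Process the dyadic intervals of labels by increasing length. Inductively, each user knows how many labels lie in her interval and her own position among them.

The first user of each nonempty interval sends its count in binary on the interval's first virtual channel, using transmission for $1$ and silence for $0$. The users of the sibling interval listen. Left siblings send first and right siblings second, and an empty interval is read as zero. Every user can now compute the count and her position in the parent interval.

There are $\log_2Q$ levels, each taking $O(\log K)$ slots. At the root, the count is $N$ and the positions are the indices.

**Broadcast.** Assume $N\ge2$, and split the users by index into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. A *pass* lasts $\lceil N/B\rceil$ slots. Each user $n$ of one group transmits on channel $n$ throughout the pass if her bit is $1$, and is silent otherwise. Meanwhile the other group scans channels $1,\dots,N$.

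After two passes, each group knows the bits of the other. Neither group is more than twice the size of the other. Two further passes in each direction therefore suffice to relay to each group the bits of its own members. ∎

### Proof of Lemma 3

Condition on everything before a poll. Then $m\hat\ell_k$ is a sum of independent Bernoulli variables with total mean $m\ell_k$. Bernstein's inequality gives
$$\Pr\left\{|\hat\ell_k-\ell_k|>\tfrac\alpha2\max(\ell_k,1)\right\}\le2e^{-\alpha^2m/12}\le2e^{-\lambda}.$$
Outside this event, (4) holds for channel $k$ and all $y\ge1$, because
$$e^\alpha(1-\alpha/2)>1\qquad\text{and}\qquad e^{-\alpha}+\alpha/2<1.$$
By (8), the probability that any poll is inaccurate is at most $2^{21h}\cdot K\cdot2e^{-\lambda}\le2^{1-6h}$.

The final polls contain at most $Nhm$ draws. The probability that any of them is not near-best is at most $Nhm\cdot Ke^{-\lambda}\le2^{-9h}$. The two bounds sum to at most $2^{-h-1}\le\delta/2$. ∎

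### Proof of Lemma 4

Fix $n\in A$. Draw $k^\circ$ from her demand at $(p^\circ,2\tau)$ and $k$ from her demand at $(p,\tau)$. Except with probability at most $2Ke^{-\lambda}$, both draws are near-best. In that case
$$c_{n,k^\circ}+p^\circ_{k^\circ}\le c_{n,k}+p^\circ_k+2\lambda\tau,\qquad c_{n,k}+p_k\le c_{n,k^\circ}+p_{k^\circ}+\lambda\tau.$$
Adding these inequalities gives $d_k\le d_{k^\circ}+W$.

Thus $d_k\ge t+W$ implies $d_{k^\circ}\ge t$, and $d_{k^\circ}\le-t-W$ implies $d_k\le-t$. Take probabilities and sum over $n$. By (8), the total error is at most $2K^2e^{-\lambda}\le\alpha/4$. ∎

### Proof of Lemma 5

Write $L=L_{s-1}$, $U=U_{s-1}$, $\tau=\tau_s$ and $W=3\lambda\tau$. Let $p^\circ$ be the starting prices and let $\ell^\circ=\ell(p^\circ,2\tau)$. All other loads in this proof are at temperature $\tau$.

Put $J=\lceil3h/\alpha\rceil$. Then
$$(1+\alpha/2)^J\ge e^h>K,\qquad r\alpha\tau\ge\frac{4h}{\alpha}W\ge(J+1)W.\tag{9}$$
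By (1), both thresholds in Subroutine 1 are at least $1$, so (4) applies to them.

**Rising part.** In one step, the denominator of each demand is multiplied by a factor in $[e^{-\alpha},1]$. The load of a channel is therefore multiplied by a factor in $[e^{-\alpha},1]$ if its price rises, and by a factor in $[1,e^\alpha]$ otherwise. By (4), the price rises if the load is at least $Ue^{4\alpha}$, and does not rise if the load is at most $Ue^{2\alpha}$. Two facts follow for the duration of this part.

(a) Once a channel's price has risen, its load is at least $Ue^\alpha$. This holds just after each rise, and the other steps do not decrease the load.

(b) Once a channel's load is at most $Ue^{5\alpha}$, it stays so. A load below $Ue^{4\alpha}$ grows by a factor of at most $e^\alpha$. Any other load triggers a rise and does not grow.

Suppose some channel ends this part with load above $Ue^{5\alpha}$. By (b), its price rose in all $r$ steps. Let $p$ be the prices at the end of this part, let $d=p-p^\circ$, and let $H_j=\{k:d_k\ge jW\}$. By (9), the sets $H_0,\dots,H_J$ are nonempty.

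For $0\le j<J$, fact (a), inequality (5) and the starting balance give
$$Ue^\alpha|H_{j+1}|\le\ell(H_{j+1})\le\ell^\circ(H_j)+\frac\alpha4\le U|H_j|+\frac\alpha4.$$
Since $U\ge1$ and $|H_{j+1}|\ge1$, it follows that
$$|H_j|\ge(e^\alpha-\alpha/4)|H_{j+1}|\ge(1+\alpha/2)|H_{j+1}|.$$
Then $|H_0|>K$ by (9), which is impossible. So all loads are at most $Ue^{5\alpha}=U_s$ when the rising part ends.

**Falling part.** Now the load of a channel is multiplied by a factor in $[1,e^\alpha]$ if its price falls, and by a factor in $[e^{-\alpha},1]$ otherwise. A positive price falls if the load is at most $Le^{-4\alpha}$, and no price falls if the load is at least $Le^{-2\alpha}$. Two corresponding facts follow.

(c) Once a channel's price has fallen, its load is at most $Le^{-\alpha}$. This holds just after each fall, and the other steps do not increase the load.

(d) Once a channel has zero price or load at least $Le^{-5\alpha}$, this remains true. A zero price stays zero. A load above $Le^{-4\alpha}$ shrinks by a factor of at most $e^{\alpha}$. Any other priced channel has its price lowered, and its load does not shrink.

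The load of a channel whose price never falls does not increase. Together with (c), this shows that the upper bound $U_s$ persists.

Suppose some priced channel ends the stage with load below $Le^{-5\alpha}$. By (d), it was priced and below this level throughout the falling part, so its price fell $r$ times. By (a), its price never rose.

Now let $p$ be the prices at the end of the stage, let $d=p-p^\circ$, and let $G_j=\{k:d_k\le-jW\}$. By (9), the sets $G_1,\dots,G_{J+1}$ are nonempty. Each of their members has had its price lowered, and was priced under $p^\circ$ because $p\ge0$.

For $1\le j\le J$, the starting balance, inequality (6) and fact (c) give
$$L|G_{j+1}|\le\ell^\circ(G_{j+1})\le\ell(G_j)+\frac\alpha4\le Le^{-\alpha}|G_j|+\frac\alpha4.$$
Since $L\ge1$ and $|G_{j+1}|\ge1$, it follows that
$$|G_j|\ge e^\alpha(1-\alpha/4)|G_{j+1}|\ge(1+\alpha/2)|G_{j+1}|.$$
Then $|G_1|>K$, again impossible. Every priced channel therefore ends with load at least $Le^{-5\alpha}=L_s$. ∎

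### Proof of Lemma 6

Suppose $X\cap Y=\emptyset$. Given $\sigma(Y)$, the set $\sigma(X)$ is a uniform $a$-subset of $[3a]\setminus\sigma(Y)$. Conditional on $\sigma(Y)$, all $N$ types are therefore independent and identically distributed, whatever the value of $n^*$. Hence the reward matrix and the output are independent of $n^*$.

With probability at least $2/3$ the output is orthogonal, and then at most $3a\le N/4$ users occupy test channels. So $n^*$ outputs a filler with probability at least $\frac23\cdot\frac34=\frac12$.

Suppose instead that there is a channel $z\in\sigma(X\cap Y)$. User $n^*$ prefers $z$ to every filler, and every other user prefers every filler to $z$. If $n^*$ holds a filler in an orthogonal allocation, then either $z$ is vacant, or $n^*$ and the occupant of $z$ both gain by swapping. In either case the allocation is not a SOC. So $n^*$ outputs a filler with probability at most $1/3$. ∎
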